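# The Sample Complexity of Group-Sparse Logistic Regression Is Cubic in the Alphabet Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples $\ell_{2,1}$-constrained logistic regression needs to learn a pairwise graphical model of bounded width with $n$ variables and $k$ symbols. Wu, Sanghavi and Dimakis proved that $O(k^4\ln(nk)/\epsilon^4)$ samples give entrywise accuracy $\epsilon$, and that every algorithm needs $\Omega(k^2)$. For every width above one, we construct models on which their algorithm needs $\Omega(k^3/\epsilon^3+k^2\ln(n)/\epsilon^4)$ samples. We also prove an upper bound for all models, which matches this up to a constant over a wide range of $n$. The exponent 3 is exact for graph recovery as well. The tighter $\ell_{\infty,1}$ constraint, whose analysis was left open, is strictly worse: its exponent is exactly 4. The looser $\ell_1$ constraint, previously known to succeed with $\tilde O(k^5)$ samples, needs only $\tilde O(k^3)$.

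## 1 Introduction

A discrete pairwise graphical model describes $n$ dependent variables, each with $k$ possible values, by placing a $k\times k$ weight matrix on every edge of a graph. A standard way to learn the graph and its weights is to regress each variable on the others. In this paper we ask how the sample complexity of this method grows with $k$.

Wu et al. (2018) showed that logistic regression with an $\ell_{2,1}$ constraint learns every model of bounded width from $\tilde O(k^4)$ samples. Their analysis suggests that smaller feasible sets are better. It gives $\tilde O(k^5)$ for the larger $\ell_1$ ball. It would give $\tilde O(k^3)$ for the smaller $\ell_{\infty,1}$ ball if that ball had an analogous generalization bound, a question they leave open. We find the exact exponents for the two group constraints, and they are in the opposite order (Table 1).

| Constraint | Earlier upper bound | New upper bound | New lower bound |
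|---|---|---|---|
| $\ell_1$ | $k^5$ | $k^3$ | – |
| $\ell_{2,1}$ | $k^4$ | $k^3$ | $k^3$ |
| $\ell_{\infty,1}$ | $k^4$ (implicit) | – | $k^4$ |

*Table 1: Samples needed for graph recovery by constrained logistic regression, at constant width and edge weight, up to logarithmic factors. The earlier lower bound was $k^2$ in every row.*

### Related Work

Ravikumar et al. (2010) and Jalali et al. (2011) analyzed sparse and group-sparse logistic regression under incoherence conditions. Bento and Montanari (2009) showed that the unthresholded method can fail on strongly coupled Ising models. Klivans and Meka (2017) obtained guarantees that assume only bounded width. As corrected by Wu et al. (2018), their bound scales as $k^5$. The interaction screening bound of Vuffray et al. (2020) has a better dependence on the width and is again at least quartic in $k$.

It is known from linear models that group penalties handle sparse groups poorly (Huang and Zhang, 2010; Negahban and Wainwright, 2011). Closest to our work, Kolar et al. (2011) compare the same three norms in the Normal means model, and find $\ell_{\infty,1}$ the least favorable for sparse rows. Our examples exploit this effect. Bellec (2018) proves general lower bounds on the prediction error of convex estimators. In our setting the error is entrywise, the covariates are dependent, and the penalty level is a random Lagrange multiplier. Most of the work is in determining this multiplier.

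### Our Contributions

- We determine the worst-case error of $\ell_{2,1}$-constrained logistic regression from $N$ samples. For large $n$ it is of order $(k^3/N)^{1/3}+(k^2\ln(n)/N)^{1/4}$ (Theorems 1 and 2, Corollary 1). The upper bound assumes neither incoherence nor bounded degree.
- We show that the algorithm can miss the only edge of a graph until $N$ is nearly $k^3$. With the $\ell_{\infty,1}$ constraint, it misses that edge until $N$ is of order $k^4$ (Theorem 3).
- We improve the bound for the $\ell_1$ constraint from $\tilde O(k^5)$ to $\tilde O(k^3)$ (Theorem 1). Hence the group constraint gives no polynomial gain in $k$.

**Notation.** Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the width bound $\lambda$ and may change between occurrences. On $\mathbb R^k$ we use the normalized norms $|v|_p=k^{-1/p}\|v\|_p$ and the inner product $\langle u,v\rangle=\frac1k\sum_bu(b)v(b)$. Thus $|v|_1\le|v|_2\le|v|_\infty\le\sqrt k|v|_2$. We write $e_b$ for a basis vector, $\mathbf 1$ for the all-ones vector, and $\phi=e_1-e_2$. The sigmoid is $\sigma$, the binary entropy in nats is $H$, and $\psi(x)=\min(1,|x|)$.

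## 2 Main results

### 2.1 Learning with cubically many samples

**Definition 1.** A pairwise graphical model is a distribution on $[k]^n$ with
$$\mathbb P[Z=z]\propto\exp\Big(\sum_{i<j}W_{ij}(z_i,z_j)+\sum_i\theta_i(z_i)\Big),$$
where $W_{ji}=W_{ij}^T$ and all rows and columns of $W_{ij}$ sum to zero. Its edges are the pairs with $W_{ij}\ne0$, and the weight of an edge is $\max_{a,b}|W_{ij}(a,b)|$. Its width is $\max_{i,a}\big(\sum_{j\ne i}\max_b|W_{ij}(a,b)|+|\theta_i(a)|\big)$.

**Algorithm $\mathrm{LR}_p$, for $p\in\{1,2,\infty\}$.** The input consists of $N$ i.i.d. samples, an upper bound $\lambda$ on the width, and a lower bound $\eta$ on the edge weights.

1. For each node $i$ and each pair $\alpha\ne\beta$, keep the $M$ samples with $Z_i\in\{\alpha,\beta\}$. Set $X=Z_{-i}$ and $Y=1\{Z_i=\alpha\}$. Let $\hat{\mathbb E}$ denote the average over these samples.
2. With $f_w(x)=w_0+\sum_{j\ne i}w_j(x_j)$, find a minimizer $\hat w$ of
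$$\hat{\mathcal L}(w)=\hat{\mathbb E}\big[\ln(1+e^{f_w(X)})-Yf_w(X)\big]\quad\text{s.t.}\quad\Omega(w):=k^{-1/p}|w_0|+\sum_{j\ne i}|w_j|_p\le R:=2\lambda.\tag{1}$$
3. Let $U_j^{\alpha\beta}$ be $\hat w_j$ minus its mean, and set $\hat W_{ij}(\alpha,\cdot)=\frac1k\sum_{\beta\ne\alpha}U_j^{\alpha\beta}$.
4. Output the pairs $i<j$ with $\max_{a,b}|\hat W_{ij}(a,b)|\ge\eta/2$.

$\mathrm{LR}_2$ is Algorithm 2 of Wu et al. (2018), with the unused entries of the intercept row deleted. Any exact minimizer is allowed. The programs for $(\alpha,\beta)$ and $(\beta,\alpha)$ are mirror images, and we solve them once, so that $U^{\beta\alpha}=-U^{\alpha\beta}$. Define
$$\mathrm{err}=\max_{i\ne j}\max_{a,b}|\hat W_{ij}(a,b)-W_{ij}(a,b)|.$$

**Theorem 1.** *Let $\epsilon,\rho\in(0,1)$ and $L=\ln(nk/\rho)$. Put*
$$N_2=\frac{k^3}{\epsilon^3}+\frac{k^2L}{\epsilon^4}+\frac{k^{5/2}L}{\epsilon},\qquad N_1=\frac{k^3L}{\epsilon^4}.\tag{2}$$
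*Let $p\in\{1,2\}$. For every model of width at most $\lambda$, if $N\ge CN_p$, then $\mathrm{LR}_p$ has $\mathrm{err}\le\epsilon$ with probability at least $1-\rho$. In particular, it recovers the graph if $\epsilon<\eta/2$.*

### 2.2 A matching lower bound

Let
$$\delta=\Big(\frac{k^3}N\Big)^{1/3}+\Big(\frac{k^2\ln n}N\Big)^{1/4}.$$

**Theorem 2.** *For every $\lambda>1$ there are $c,C>0$ with the following property. Suppose that $k\ge C$ is even, $n\ge N^C$ and $\delta\le c$. Then there is a model of width $\lambda$ on which $\mathrm{LR}_2$, run with this $\lambda$, has $\mathrm{err}\ge c\delta$ with probability at least $1-1/N$.*

The model is explicit.

**Definition 2.** Identify $[k]$ with $\{\pm1\}\times[k/2]$, and write $Z_j=(S_j,V_j)$. Let $\chi\in\{\pm1\}^k$ record the sign of each symbol. The nodes are a hub $h$, a leaf $\ell$, a set $I$ of $N$ nodes, and a set $J$ of $n-N-2$ nodes. For a large constant $K$, put $\gamma=\delta/K$, $a=\lambda-\gamma$ and $g=(1+\lambda)/2$. The *hub model* has weight
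$$\exp\bigg(\frac g{2|J|}\Big(\sum_{j\in J}S_j+(1+\delta)\sum_{j\in I}S_j\Big)^2+\frac aNS_h\sum_{j\in I}S_j+\gamma S_h\phi(Z_\ell)\bigg).$$

Here $W_{h\ell}=\gamma\chi\phi^T$, and every other weight matrix is a multiple of $\chi\chi^T$, so all are centered. The hub has width $\lambda$ and the leaf has width $\gamma$. Every other node has width at most $g(1+\delta)(1+2N/|J|)+\lambda/N$, which is below $\lambda$ under the hypotheses of Theorem 2.

**Corollary 1.** *In the setting of Theorem 2, suppose also that $\ln n\le N^{1/6}$. Then the worst-case error of $\mathrm{LR}_2$ over models of width at most $\lambda$, at confidence $1-1/N$, is $\Theta(\delta)$.*

For the upper bound, apply Theorem 1 with $\epsilon=C'\delta$ and $\rho=1/N$, for a large constant $C'$. The third term of $N_2$ is then at most $3k^{3/2}N^{1/2}/C'\le3N/C'$. So in this range the sample complexity is $\Theta(k^3/\epsilon^3+k^2\ln(n)/\epsilon^4)$.

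### 2.3 Lower bounds for graph recovery

The hub model has very weak edges, and Theorem 2 uses the fact that the algorithm is given the exact width. Neither feature is needed for the exponent of $k$. We take the two-node example of Wu et al. (2018) and add isolated nodes.

**Theorem 3.** *Fix $0<\eta\le\lambda$. Let $n=k^{60}$ and $W_{12}=\eta\phi\phi^T$, and let all other weights and fields be zero. Let $k\to\infty$ with $N/(k^2\ln k)\to\infty$. The largest absolute entry of $\hat W_{12}$ and $\hat W_{21}$ tends to zero in probability in each of these cases:*

1. *the algorithm is $\mathrm{LR}_2$ and $N=o(k^3/\ln^2k)$;*
2. *the algorithm is $\mathrm{LR}_\infty$ and $N=o(k^4)$.*

*Thus the edge is missed from both endpoints, at any fixed positive threshold.*

We have not tried to reduce the exponent 60.

**Remark ($\ell_{\infty,1}$ versus $\ell_{2,1}$).** Let $w^*$ be the true regression parameter. The $\tilde O(k^4)$ proof of Wu et al. uses only that $\hat w$ lies in the $\ell_{2,1}$ ball and that $\hat{\mathcal L}(\hat w)\le\hat{\mathcal L}(w^*)$. Both hold for $\mathrm{LR}_\infty$, so its exponent is exactly 4.

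**Remark (the example is statistically easy).** In Theorem 3, four cells of the joint table of nodes 1 and 2 have probability $(e^{\pm\eta}+o(1))/k^2$. Every other cell of every pairwise table has probability $(1+o(1))/k^2$. Counting therefore finds the edge from $O(k^2\ln k)$ samples. The additional powers of $k$ come from the estimators.

## 3 Analysis

### 3.1 Proof outline

The Lagrange multiplier $\hat\nu$ of (1) is the price of one unit of norm. A block $w_j$ is set to zero when its gradient has dual norm below this price. The argument has three steps.

1. A block with two entries of size $\epsilon$ contributes a gradient of dual norm about $\epsilon/\sqrt k$ for $p=2$, and about $\epsilon/k$ for $p=\infty$. Irrelevant variables push the price up to the noise level $s=\sqrt{k/M}\asymp k/\sqrt N$. Comparing these quantities gives the exponents 3 and 4.
2. Dependence among the covariates can raise the price further. Suppose that $p=2$ and that the true parameter leaves slack $\epsilon$ in the constraint. Then the price can reach order $s/\sqrt\epsilon+\sqrt{\ln(n)/M}/\epsilon$. Comparing this with $\epsilon/\sqrt k$ gives the rate $\delta$.
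3. The price cannot be much larger unless the slack is smaller. A small slack forces every true block to have nearly constant magnitude, and such blocks are estimated well at any price.

### 3.2 Supporting lemmas

Fix one regression $(i,\alpha,\beta)$, and let $\mathcal L$ be its population loss. The first fact follows from the conditional probabilities in Definition 1; see Wu et al. (2018).

**Fact 1.** We have $\mathbb P[Y=1\mid X]=\sigma(f_{w^*}(X))$, where $w_j^*=W_{ij}(\alpha,\cdot)-W_{ij}(\beta,\cdot)$ is centered and $|w_0^*|+\sum_j|w_j^*|_\infty\le R$. Moreover, $\mathbb P[Z_i\in\{\alpha,\beta\}]\asymp1/k$ and $\mathbb P[X_j=b\mid X_{-j}]\asymp1/k$.

For $r\in\mathbb R^M$, define
$$G_j[r]=\frac kM\sum_tr_te_{X_j^t},\qquad\text{so that}\qquad\hat{\mathbb E}[rf_w]=w_0\hat{\mathbb E}r+\sum_j\langle G_j[r],w_j\rangle.$$
Let $\hat r=Y-\sigma(f_{\hat w}(X))$, and let $p'$ be the exponent conjugate to $p$. The *multiplier* is
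$$\hat\nu=\max\Big(k^{1/p}|\hat{\mathbb E}\hat r|,\ \max_j|G_j[\hat r]|_{p'}\Big).$$
The loss is strictly convex in the predictions, so $\hat r$ is the same for all minimizers.

**Fact 2.** For every $w$, feasible or not,
$$\hat{\mathcal L}(w)-\hat{\mathcal L}(\hat w)\ge R\hat\nu-\hat{\mathbb E}[\hat rf_w]\ge\hat\nu\,(R-\Omega(w)).\tag{3}$$
If $p=2$ and $\hat w_j\ne0$, then
$$G_j[\hat r]=\hat\nu\,\hat w_j/|\hat w_j|_2.\tag{4}$$
For every $w$ and every $q\in[0,1]^M$,
$$\hat{\mathcal L}(w)\ge\hat{\mathbb E}H(q)-\hat{\mathbb E}[(Y-q)f_w].\tag{5}$$

Indeed, first-order optimality says that $\hat w$ maximizes $\hat{\mathbb E}[\hat rf_w]$ over the feasible set, and this maximum is $R\hat\nu$. Convexity then gives (3), and equality in Cauchy–Schwarz gives (4). Inequality (5) follows from $\ln(1+e^f)=\max_{q\in[0,1]}(qf+H(q))$.

Given $L\ge1$, write $s=\sqrt{k/M}$, $\omega=\sqrt{L/M}$ and $B=\sqrt kL/M$. Lemma 1 controls the gradient of one block. Its part (c) shows that, in the presence of a larger mean, the noise level $s$ enters only at second order.

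**Lemma 1.** *Let the pairs $(r_t,X^t)\in[-1,1]\times[k]$ be independent, with $\mathbb P[X^t=b]\le C/k$. Let $G=\frac kM\sum_tr_te_{X^t}$. Each of the following holds with probability at least $1-Ce^{-L}$.*

*(a) $|G-\mathbb EG|_2\le s(\mathbb E\hat{\mathbb E}r^2)^{1/2}+C(\omega+\sqrt{sB}+B)$. If $M\ge kL$, this is at most $C(s+\omega)$.*

*(b) If $M\ge kL$ and $u$ is fixed, then $|\langle G-\mathbb EG,u\rangle|\le C\omega|u|_2$.*

*(c) If $M\ge kL$ and $\nu\ge\max(|\mathbb EG|_2,\omega)$, then $|G|_2\le\nu+C(s^2/\nu+\omega)$.*

Lemma 2 shows that many irrelevant variables can fit a small multiple of any centered vector.

**Lemma 2.** *Let $M\le N$, $2\le\kappa\le N$ and $|J|\ge N^{13}$. Fix $r\in\mathbb R^M$ with $\hat{\mathbb E}r=0$ and $\hat{\mathbb E}r^2\le1$. Let $V_j^t$ be i.i.d. uniform on $[\kappa]$, and put $\zeta_j(b)=\sqrt{\kappa/M}\sum_tr_t1\{V_j^t=b\}$. With probability at least $1-N^{-5}$, for all $t$,*
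$$\frac1{|J|}\sum_{j\in J}\frac1\kappa\sum_b\zeta_j(b)^2\le1,\qquad\Big|\frac1{|J|}\sum_{j\in J}\zeta_j(V_j^t)-\sqrt{\frac\kappa M}\Big(1-\frac1\kappa\Big)r_t\Big|\le\frac1N.$$

In the next two lemmas we assume that $p\in\{1,2\}$, $\epsilon\le c$, $L\ge\ln(nk)$ and $N\ge N_p$, with $N_p$ given by (2). Their conclusions hold with probability at least $1-Cnke^{-L}$.

**Lemma 3.** *For every $j$ we can write $\hat w_j-w_j^*=u_0\mathbf 1+z$, where $|u_0|\le C$, $\frac1k\sum_b\psi(z(b))\le C\epsilon$, and for every $b$,*
$$G_j[\hat r](b)=-h_b\,\mathrm{sign}(z(b))\,\psi(z(b))+O(\epsilon),\qquad h_b\asymp1.\tag{6}$$

**Lemma 4.** *If $p=1$, then $\hat\nu\le C\epsilon$. If $p=2$ and $\Omega(w^*)\le R-\epsilon$, then $\hat\nu\le C\epsilon/\sqrt k$.*

The last lemma shows that the bound for $p=2$ is attained.

**Lemma 5.** *Consider the hub model with $K\ge C$, $k\ge K^4$, $\delta\le1/K$ and $n\ge N^{K^2}$. Regress the hub on all nodes except the leaf, with $p=2$ and $\chi(\alpha)=1=-\chi(\beta)$. With probability at least $1-CN^{-3}$, we have $M\asymp N/k$, and the multiplier is at least $c\delta/\sqrt k$. The constants do not depend on $K$.*

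### 3.3 Proof sketches

Complete proofs are in the appendices.

**Proof sketch of Theorem 1.** When Lemma 4 applies, every entry of $G_j[\hat r]$ is $O(\epsilon)$, and (6) bounds the entrywise error. Otherwise the constraint is nearly tight. Then (4) and (6) show that all entries of a block shrink at comparable rates. Its largest error is therefore controlled by its average error.

**Proof sketch of Theorem 2.** The nodes in $I\cup J$ are noisy copies of a common sign, which also drives the hub. Those in $J$ are slightly worse copies, but they are numerous enough to fit noise. An additional budget of order $\delta$ lowers the loss by order $\delta^2/\sqrt k$, which gives Lemma 5. The gradient of the leaf is below the resulting price, so its block is exactly zero.

**Proof sketch of Theorem 3.** We bound the optimal loss from above using only the isolated nodes. We bound it from below by (5), with an extra positive term proportional to the norm of the edge's block. The two bounds nearly agree, so that block must be small.

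## 4 Conclusion

The $k^4$ bound for $\ell_{2,1}$-constrained logistic regression can be improved to $k^3$ and no further. Tightening the constraint to $\ell_{\infty,1}$ costs a full factor of $k$. We have not determined the exponent for the $\ell_1$ constraint, which lies between 2 and 3, nor the sharp dependence on the width. It would also be useful to extend Theorem 1 from exact minimizers to the output of a first-order method.

## A Proof of Lemma 1 and Lemma 2

Concentration, symmetrization and contraction inequalities used without a reference can be found in Boucheron et al. (2013).

**Proof of Lemma 1.** We use Talagrand's inequality in the form of Klein and Rio (2005). Let $T$ be a countable supremum of sums of independent centered variables. If each summand is bounded by $b$ and each sum has variance at most $v$, then with probability at least $1-e^{-L}$,
$$T\le\mathbb ET+C\big(\sqrt{(v+b\,\mathbb ET)L}+bL\big).$$

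For $|u|_2\le1$, the sum $\langle G,u\rangle=\hat{\mathbb E}[ru(X)]$ has variance at most $C/M$, and its summands are bounded by $\sqrt k/M$. Also, $\mathbb E|G-\mathbb EG|_2^2\le s^2\,\mathbb E\hat{\mathbb E}r^2$. This gives the first claim in (a). If $M\ge kL$, then $B\le\omega$. The second claim in (a) follows, and Bernstein's inequality gives (b).

For (c), apply (b) with $u=\mathbb EG$ and expand the square:
$$|G|_2^2\le\nu^2+C\nu\omega+C(s^2+\omega^2).$$
Now use $\sqrt{\nu^2+x}\le\nu+x/(2\nu)$ and $\omega\le\nu$. ∎

**Proof of Lemma 2.** Since $\sum_tr_t=0$,
$$\mathbb E\,\frac1\kappa\sum_b\zeta_j(b)^2=\Big(1-\frac1\kappa\Big)\hat{\mathbb E}r^2\le1-\frac1N,\qquad\mathbb E\,\zeta_j(V_j^t)=\sqrt{\frac\kappa M}\Big(1-\frac1\kappa\Big)r_t.$$
The terms for different $j$ are independent, and $|\zeta_j(b)|\le\sqrt{\kappa M}\le N$. By Chebyshev's inequality, each of the $M+1$ averages is within $1/N$ of its mean, except with probability $N^6/|J|$. A union bound finishes the proof. ∎

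## B Proof of Lemma 3 and Lemma 4

By Fact 1 and Chernoff bounds, $M\asymp N/k$, and every set $T_{jb}=\{t:X_j^t=b\}$ has size $\asymp M/k$. In particular, $M\ge kL$.

We use the generalization bounds in Appendix B of Wu et al. (2018), applied to the loss and to its negative. In our notation they give the first inequality in
$$\sup_{\Omega(w)\le R}|\hat{\mathcal L}(w)-\mathcal L(w)|\le Ck^{1/p}\omega\le C\epsilon^2,\tag{7}$$
with probability at least $1-Ce^{-L}$. Hence $\mathcal L(\hat w)-\mathcal L(w^*)\le C\epsilon^2$. As in their proof, this excess loss is an average Kullback–Leibler divergence. Since $|f_{w^*}|\le R$, we have
$$|\sigma(f_{w^*}+x)-\sigma(f_{w^*})|\asymp\psi(x)\quad\text{for all }x.\tag{8}$$
Pinsker's inequality and Cauchy–Schwarz therefore give
$$\mathbb E\,\psi(f_{\hat w}-f_{w^*})\le C\epsilon,\tag{9}$$
where the expectation is over a fresh sample.

We also need a bound on the intercept. Both labels have conditional probability at least $c$, so $\mathcal L(w)\ge c\,\mathbb E|f_w|$. For feasible $w$, we have $\mathbb E|f_w-w_0|\le C\sum_j|w_j|_1\le C$. Thus
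$$\Omega(w)\le R\ \text{ and }\ \mathcal L(w)\le1\quad\Longrightarrow\quad|w_0|\le C.\tag{10}$$
This applies to $\hat w$, because $\mathcal L(w^*)\le\ln2$.

**Proof of Lemma 3.** Write $f_{\hat w}-f_{w^*}=u(X_j)+v(X_{-j})$, where $u=\hat w_j-w_j^*$. By (9) and Fact 1,
$$\frac1k\sum_b\mathbb E\,\psi(u(b)+v)\le C\epsilon.$$
Choose a symbol $b_0$ whose term is at most this average. Put $u_0=u(b_0)$, $z=u-u_0\mathbf 1$ and $v'=v+u_0$. Then $\mathbb E\psi(v')\le C\epsilon$. Since $\psi$ is even and subadditive, also $\frac1k\sum_b\psi(z(b))\le C\epsilon$.

More than half of the symbols have $|z(b)|<1$. At least half have $|u(b)|\le4R$, because $|u|_1\le2R$. Hence $|u_0|\le4R+1$.

Fix $b$, and let $T=T_{jb}$ and $m=|T|\asymp N/k^2$. Bayes' rule and Fact 1 give $\mathbb E[\psi(v')\mid X_j=b]\le C\epsilon$. We transfer this bound to the average $\hat{\mathbb E}_T$ over $T$. By (10), $v'$ belongs to the fixed class
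$$\mathcal V=\Big\{v_0+\sum_{l\ne i,j}v_l(x_l):\ |v_0|\le C,\ \sum_l|v_l|_p\le2R\Big\}.$$
Given $T$, its samples are i.i.d. from the law conditioned on $X_j=b$. By symmetrization, contraction and McDiarmid's inequality, the deviation of $\hat{\mathbb E}_T\psi(\cdot)$ from its mean is, uniformly over $\mathcal V$, at most
$$C\sqrt{\frac Lm}+C\,\mathbb E\max_{l\ne i,j}\Big|\frac km\sum_{t\in T}\varepsilon_te_{X_l^t}\Big|_{p'},\tag{11}$$
where the $\varepsilon_t$ are independent uniform signs. Let $Q$ be the largest number of samples in $T$ that share a symbol at some node $l\ne i,j$. Chernoff bounds give $\mathbb EQ\le C(m/k+L)$.

For $p=2$, condition on the covariates. Each norm in (11) has mean at most $\sqrt{k/m}$. It is a convex function of the signs with Lipschitz constant at most $\sqrt{kQ}/m$, so its upper tail is sub-Gaussian at that scale. Thus (11) is at most
$$C\big(\sqrt{(k+L)/m}+\sqrt kL/m\big)\le C\epsilon.$$
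For $p=1$, each coordinate is sub-Gaussian at scale $k\sqrt Q/m$. Thus (11) is at most $C(\sqrt{kL/m}+kL/m)\le C\epsilon$.

In both cases $\hat{\mathbb E}_T\psi(v')\le C\epsilon$. Hoeffding's inequality gives $|\hat{\mathbb E}_T[Y-\sigma(f_{w^*})]|\le C\epsilon$. On $T$ we have $f_{\hat w}=f_{w^*}+z(b)+v'$, and removing $v'$ changes the sigmoid by at most $\psi(v')$. Therefore
$$G_j[\hat r](b)=\frac{km}M\,\hat{\mathbb E}_T\big[\sigma(f_{w^*})-\sigma(f_{w^*}+z(b))\big]+O(\epsilon).$$
Now (8) gives (6). A union bound covers all $j$ and $b$. ∎

**Proof of Lemma 4.** For $p=1$, take $w=(1-\epsilon)w^*$. Then $R-\Omega(w)\ge\epsilon R$, and smoothness of the loss gives $\mathcal L(w)\le\mathcal L(w^*)+C\epsilon^2$. By (3) and (7), $\epsilon R\hat\nu\le C\epsilon^2$.

For $p=2$, the assumption $N\ge N_2$ gives
$$s^2\le C\epsilon^3/k,\qquad\omega\le C\epsilon^2/\sqrt k.$$
Put $\nu=\epsilon/\sqrt k\ge\omega$, and let $\bar w$ minimize the deterministic function $\mathcal L+\nu\Omega$. Since $w^*$ minimizes $\mathcal L$, we have $\Omega(\bar w)\le\Omega(w^*)\le R-\epsilon$. Comparison with $w=0$ gives $\mathcal L(\bar w)\le\ln2$, so $|\bar w_0|\le C$ by (10).

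Let $r=Y-\sigma(f_{\bar w})$. The optimality conditions for $\bar w$ are
$$|\mathbb EG_j[r]|_2\le\nu,\qquad\langle\mathbb EG_j[r],\bar w_j\rangle=\nu|\bar w_j|_2,\qquad|\mathbb Er|\le\frac\nu{\sqrt k},\qquad\bar w_0\,\mathbb Er=\frac{\nu|\bar w_0|}{\sqrt k}.$$
Apply parts (b) and (c) of Lemma 1 to each block, and Hoeffding's inequality to $\hat{\mathbb E}r$. Since both intercepts are bounded, we obtain
$$\hat{\mathbb E}[rf_{\hat w}]\le\nu R+C(s^2/\nu+\omega),\qquad\hat{\mathbb E}[rf_{\bar w}]\ge\nu\Omega(\bar w)-C\omega.$$
By (3) and convexity at $\bar w$,
$$\hat\nu(R-\Omega(\bar w))\le\hat{\mathcal L}(\bar w)-\hat{\mathcal L}(\hat w)\le\hat{\mathbb E}[r(f_{\hat w}-f_{\bar w})]\le\nu(R-\Omega(\bar w))+C(s^2/\nu+\omega).$$
Hence $\hat\nu\le\nu+C(s^2/\nu+\omega)/\epsilon\le C\epsilon/\sqrt k$. ∎

## C Proof of Theorem 1

After rescaling $\epsilon$ and $L$ by constants, it suffices to prove $\mathrm{err}\le C\epsilon$ when Lemmas 3 and 4 hold for all of the at most $nk^2$ regressions. We show that every vector $z$ in Lemma 3 satisfies $|z|_\infty\le C\epsilon$. This is enough, because $U_j^{\alpha\beta}-w_j^*$ is the centered version of $z$, and averaging $W_{ij}(\alpha,\cdot)-W_{ij}(\beta,\cdot)$ over $\beta$ gives $W_{ij}(\alpha,\cdot)$.

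**Case 1: Lemma 4 applies.** Then $|G_j[\hat r]|_\infty\le C\epsilon$. By (6), $\psi(z(b))\le C\epsilon$ for every $b$. Since $\epsilon$ is small, $|z|_\infty\le C\epsilon$.

**Case 2: $p=2$ and $\Omega(w^*)>R-\epsilon$.** Fact 1 gives $\sum_j(|w_j^*|_\infty-|w_j^*|_2)<\epsilon$. Every vector satisfies $|v|_2\le\sqrt{|v|_1|v|_\infty}\le(|v|_1+|v|_\infty)/2$. Therefore $|w_j^*|_\infty\le|w_j^*|_1+2\epsilon$.

Put $x=w_j^*+u_0\mathbf 1$, so that $\hat w_j=x+z$ and $|x|_\infty\le C$. The mean of $x$ is $u_0$, so $|u_0|\le|x|_1$ and $|w_j^*|_1\le2|x|_1$. It follows that
$$|x|_\infty\le3|x|_1+2\epsilon.\tag{12}$$

Suppose first that $\hat w_j\ne0$. By (4), $G_j[\hat r]=\tau(x+z)$ for some $\tau\ge0$. If $|z(b)|>\max(1,|x(b)|)$, then $z(b)G_j[\hat r](b)\ge0$, which contradicts (6) for small $\epsilon$. Thus $|z|_\infty\le C$, and so $\psi(z(b))\asymp|z(b)|$. Equation (6) becomes
$$\tau(x(b)+z(b))=-h'_bz(b)+O(\epsilon),\qquad h'_b\asymp1.$$
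Solving for $z(b)$ gives
$$z(b)=-\vartheta_bx(b)+O(\epsilon),\qquad\vartheta_b=\frac\tau{\tau+h'_b}.\tag{13}$$
If $\hat w_j=0$, then $z=-x$ is again bounded, and the first equation in (13) holds with $\vartheta_b=1$.

In both situations, $|z|_1\le C\epsilon$ by Lemma 3, and every $\vartheta_b$ is within a constant factor of $\vartheta=\max_b\vartheta_b\le1$. Averaging absolute values in (13) gives $\vartheta|x|_1\le C\epsilon$. By (12), $|z|_\infty\le\vartheta|x|_\infty+C\epsilon\le C\epsilon$. ∎

## D Proof of Lemma 5 and Theorem 2

Constants in this appendix do not depend on $K$, which is taken sufficiently large. Each event below fails with probability $O(N^{-3})$.

**Proof of Lemma 5.** The event $Z_h\in\{\alpha,\beta\}$ has probability $2/k$, whatever the values of $S_h$ and the other nodes. Conditioning on it therefore leaves their joint law unchanged. Also $Y=1\{S_h=1\}$, and $M\asymp N/k$ by a Chernoff bound. Put
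$$\omega=\sqrt{\frac{\ln n}M},\qquad\omega_0=\sqrt{\frac{\ln N}M},\qquad\Gamma=s\sqrt\delta+\omega.$$
The definition of $\delta$ and the assumption on $n$ give
$$\Gamma\asymp\delta^2/\sqrt k,\qquad1/N\le\omega_0\le\Gamma/K.\tag{14}$$

*Step 1: a latent sign.* We use the Hubbard–Stratonovich identity
$$e^{gx^2/(2|J|)}\propto\int e^{-|J|\xi^2/(2g)+\xi x}\,d\xi$$
to attach a latent variable $\xi$ to each sample. Given $(\xi,S_h)$, the other nodes are independent. The spins in $J$ have mean $\tanh\xi$, and those in $I$ have mean $\tanh((1+\delta)\xi+aS_h/N)$. The leaf's normalizing constant is the same for both values of $S_h$.

The density of $\xi$ is even and proportional to $e^{-|J|F(\xi)}D(\xi)$, where
$$F(\xi)=\frac{\xi^2}{2g}-\ln\cosh\xi,\qquad D(\xi)=\frac12\sum_\pm\cosh^N\Big((1+\delta)\xi\pm\frac aN\Big)\in[1,e^{2N|\xi|+\lambda}].$$
Since $g>1$, the function $F$ has exactly two minimizers $\pm\xi_*$. Both are nondegenerate and $F$ grows quadratically, so $F(\xi)-F(\xi_*)\asymp(|\xi|-\xi_*)^2$ on $\mathbb R$. As $|J|\ge N^4$,
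$$\mathbb P\big[\big||\xi|-\xi_*\big|>1/N\big]\le C\sqrt{|J|}\int_{|x|>1/N}e^{-c|J|x^2+CN(1+|x|)}\,dx\le e^{-N}.$$
We may thus assume that $|\xi_t-\tau_t\xi_*|\le1/N$ for every sample, where $\tau_t=\mathrm{sign}(\xi_t)$.

Let $\mu=\tanh\xi_*$ and $\mu'=\tanh((1+\delta)\xi_*)$, so that $\mu'-\mu\asymp\delta$. Summing out the spins in $I$ shows that the log-odds of $Y_t=1$ given $\xi_t$ equal
$$N\ln\frac{\cosh((1+\delta)\xi_t+a/N)}{\cosh((1+\delta)\xi_t-a/N)}=2a\mu'\tau_t+O(1/N).$$
Let $q_t^\circ$ be the empirical mean of $Y$ over the samples with sign $\tau_t$. Put $f^\circ=\sigma^{-1}(q^\circ)$, $r^\circ=Y-q^\circ$ and $\bar\tau=\hat{\mathbb E}\tau$. Hoeffding's inequality gives
$$\bar\tau=O(\omega_0),\qquad f_t^\circ=2a\mu'\tau_t+O(\omega_0).\tag{15}$$
We have $\hat{\mathbb E}r^\circ=\hat{\mathbb E}[r^\circ\tau]=0$ and $c\le|r_t^\circ|\le1$. The empirical loss of the predictions $f^\circ$ is $\Psi:=\hat{\mathbb E}H(q^\circ)$.

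From now on, condition on all pairs $(\xi_t,Y_t)$. The covariates are then independent, and $k\,\mathbb P[X_j^t=\cdot\,]=\mathbf 1+\mu_{jt}\chi$. Here $\mu_{jt}=\mu'\tau_t+O(1/N)$ for $j\in I$, and $\mu_{jt}=\mu\tau_t+O(1/N)$ for $j\in J$.

*Step 2: the loss at radius $R$.* Let $\tilde w$ minimize the program without the leaf. Put $\nu=\sqrt K\,\Gamma/\delta$. By (14) and $k\ge K^4$,
$$\nu^2\le C\Gamma/K,\qquad s^2/\nu\le\Gamma/\sqrt K,\qquad\gamma\nu=\Gamma/\sqrt K,\qquad\delta\nu\ge\sqrt K\,\omega.\tag{16}$$
We apply (5) with $q=q^\circ-\frac\nu{\mu'}(\tau-\bar\tau)$, whose entries lie in $[c,1-c]$. Since $H'(q^\circ)=-f^\circ$, Taylor's formula and (15) give
$$\hat{\mathbb E}H(q)\ge\Psi+2a\nu-C(\nu^2+\omega_0).$$
The vector $r=Y-q$ satisfies $\hat{\mathbb E}r=0$ and $0\le\hat{\mathbb E}[r\tau]\le\nu/\mu'$. Hence $|\mathbb EG_j[r]|_2$ is at most $\nu+C/N$ on $I$, and at most $(1-c\delta)\nu+C/N$ on $J$.

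Apply Lemma 1(c), with $L=5\ln N$ on $I$ and $L=5\ln n$ on $J$. The condition $M\ge kL$ holds because $N\ge k^2\ln(n)/\delta^4$. We obtain
$$|G_j[r]|_2\le\begin{cases}\nu+C(s^2/\nu+\omega_0),&j\in I,\\(1-c\delta)\nu+C(s^2/\nu+\omega),&j\in J.\end{cases}$$
By (14) and (16), both bounds are at most $\nu+C\Gamma/\sqrt K$. Since $R-2a=2\gamma$, inequality (5) gives
$$\hat{\mathcal L}(\tilde w)\ge\Psi-C\Gamma/\sqrt K.\tag{17}$$

*Step 3: the loss at radius $R+C\delta$.* We construct $w$, supported on $J$, such that
$$\Omega(w)\le R+C\delta,\qquad f_w(X^t)=2a\mu'\tau_t+\theta r_t^\circ+O(1/N)\quad\text{for all }t.\tag{18}$$
We do this once with $\theta\asymp s\sqrt\delta$ and once with $\theta\asymp\omega$. Let $A=2a\mu'/\mu$, so that $c\le A\le R+C\delta$.

For the first construction, apply Lemma 2 to $r^\circ$ and the components $V_j^t$, with $\kappa=k/2$. Set $w_j=(A\chi+\sqrt\delta\,\zeta_j)/|J|$. As a function on $[k]$, $\zeta_j$ does not depend on the sign, so it is orthogonal to $\chi$. Jensen's inequality gives $\Omega(w)\le\sqrt{A^2+\delta}$. By Chebyshev's inequality, the average of $S_j^t$ over $J$ is $\mu\tau_t+O(1/N)$ for every $t$. This proves (18) with $\theta\asymp s\sqrt\delta$.

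For the second construction, let $\theta=c\omega$ and $m_t=\tanh\xi_t$. Define the likelihood ratios
$$\Lambda_j=\prod_t\frac{1+S_j^t(m_t+\theta r_t^\circ/A)}{1+S_j^tm_t},$$
and set $w_j=A\Lambda_j\chi/|J|$. The $\Lambda_j$ are positive and independent. They satisfy $\mathbb E\Lambda_j=1$ and $\mathbb E[\Lambda_jS_j^t]=m_t+\theta r_t^\circ/A$. For small enough $c$,
$$\mathbb E\Lambda_j^2=\prod_t\Big(1+\frac{(\theta r_t^\circ/A)^2}{1-m_t^2}\Big)\le e^{CM\theta^2}\le\sqrt n.$$
By Chebyshev's inequality, the averages of $\Lambda_j$ and of $\Lambda_jS_j^t$ over $J$ are all within $1/N$ of their means, except with probability $(M+1)N^2\sqrt n/|J|$. This proves (18) again.

Use the construction with the larger $\theta$, so that $\theta\asymp\Gamma$. The logistic loss is 1-Lipschitz and has second derivative at most $1/4$. By (15) and (18),
$$\hat{\mathcal L}(w)\le\Psi-\theta\,\hat{\mathbb E}(r^\circ)^2+\theta^2/8+C\omega_0\le\Psi-c\Gamma.$$
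Together with (17), this gives $\hat{\mathcal L}(\tilde w)-\hat{\mathcal L}(w)\ge c\Gamma$ for large $K$. By (3), the multiplier $\tilde\nu$ satisfies $C\delta\tilde\nu\ge c\Gamma$. Now (14) gives $\tilde\nu\ge c\delta/\sqrt k$. ∎

**Proof of Theorem 2.** We use a primal-dual witness argument, as in Ravikumar et al. (2010), but to exclude a true edge. Fix a pair of symbols with opposite signs. Let $\tilde w$, $\tilde r$ and $\tilde\nu$ be the minimizer, residual and multiplier from Lemma 5.

Condition on all data except the leaf. This determines $\tilde r$. The symbols $X_\ell^t$ are independent, with laws proportional to $e^{\gamma S_h^t\phi}$. Since $\phi$ has two nonzero entries,
$$\big|k\,\mathbb P[X_\ell^t=\cdot\,]-\mathbf 1\big|_2\le C\gamma/\sqrt k.$$
Also $|\hat{\mathbb E}\tilde r|\le\tilde\nu/\sqrt k$ by the definition of the multiplier, and $s+\omega\le C\delta^{3/2}/\sqrt k$ by (14). Lemma 1(a) and Lemma 5 now give
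$$|G_\ell[\tilde r]|_2\le\frac{\tilde\nu}{\sqrt k}+\frac{C\delta}{\sqrt k}\Big(\frac1K+\sqrt\delta\Big)<\tilde\nu.$$
For any feasible $w$ in the full program, convexity gives
$$\hat{\mathcal L}(w)\ge\hat{\mathcal L}(\tilde w)+R\tilde\nu-\hat{\mathbb E}[\tilde rf_w]\ge\hat{\mathcal L}(\tilde w)+\big(\tilde\nu-|G_\ell[\tilde r]|_2\big)|w_\ell|_2.$$
So every minimizer has $\hat w_\ell=0$.

There are fewer than $k^2\le N$ pairs. With probability at least $1-1/N$, we therefore have $U_\ell^{\alpha\beta}=0$ for all pairs with opposite signs. The pairs with equal signs cancel by antisymmetry, so
$$\sum_{\alpha:\chi(\alpha)=1}\hat W_{h\ell}(\alpha,1)=0.$$
Each corresponding true entry equals $\gamma$. Hence $\mathrm{err}\ge\gamma=\delta/K$. ∎

## E Proof of Theorem 3

Fix a regression of one endpoint of the edge. Call the other endpoint $\ell$, and let $J$ be the set of isolated nodes. It suffices to show that $|\hat w_\ell|_\infty\to0$, uniformly over these regressions. Take $L=70\ln k$. Every event below, including its union over $j\in J$, fails with probability $o(k^{-2})$, so all regressions can be treated together.

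The joint weight of the two endpoints is $e^{\eta\phi(a)\phi(b)}$. Hence
$$\mathbb P[Y=1]=\tfrac12+O(1/k),\qquad\big|k\,\mathbb P[X_\ell=\cdot\mid Y]-\mathbf 1\big|_2\le C/\sqrt k.$$
By Chernoff bounds, $M\asymp N/k$, and each symbol of $X_\ell$ occurs $\asymp M/k$ times. In both parts of the theorem, $s\asymp k/\sqrt N\to0$ and $1/k=o(s)$. By Hoeffding's inequality, $\bar Y:=\hat{\mathbb E}Y=\frac12+o(s)$.

Put $\upsilon=L/\sqrt k$. The remainder in Lemma 1(a) is at most $Cs(\upsilon+\sqrt{s\upsilon})$, which is $o(s)$. In part 1 we have $\upsilon=o(s)$, so there the remainder is $o(s^2)$.

Let $r^0=Y-\bar Y$. Let $d_t$ be the average of $r^0$ over the samples whose symbol at $\ell$ equals $X_\ell^t$. Then $d$ is an orthogonal projection of $r^0$, and
$$\hat{\mathbb E}d=0,\qquad G_\ell[d]=G_\ell[r^0],\qquad\hat{\mathbb E}[r^0d]=\hat{\mathbb E}d^2\le C|G_\ell[r^0]|_2^2.$$
The last inequality uses the symbol counts. Since $\hat{\mathbb E}(r^0)^2\le1/4$, Lemma 1(a), applied conditionally on the labels, gives
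$$|G_\ell[r^0]|_2\le s/2+C/\sqrt k+o(s),\qquad\hat{\mathbb E}d^2\le C(s^2+1/k).\tag{19}$$
The isolated nodes are uniform and independent of $(Y,X_\ell)$.

**Part 1: $p=2$.** Here $1/\sqrt k=o(s)$. Let $\Psi(x)=\ln(1+e^{-xs})$.

Apply Lemma 2 to $2r^0$, with $\kappa=k$. For $x\in\{R,2R\}$, set $w_j^x=x\zeta_j/|J|$ on $J$, and set all other coefficients to zero. Then $\Omega(w^x)\le x$ and $f_{w^x}(X^t)=xs(2Y_t-1)+o(s^2)$. Therefore
$$\hat{\mathcal L}(w^x)\le\Psi(x)+o(s^2).\tag{20}$$

For the lower bound, fix $\theta\in(0,1)$. Put $\pi=\sigma(-Rs)$, so that $\Psi(R)=H(\pi)-\pi Rs$. Define
$$r=2\pi(r^0-\theta d),\qquad q=Y-r=(1-2\pi)Y+2\pi(\bar Y+\theta d)\in[0,1]^M.$$
Then $q=\sigma(Rs(2Y-1))+\Delta$, where $\Delta=2\pi(\bar Y-\frac12+\theta d)$. Bounding the Bernoulli Kullback–Leibler divergence by the chi-square divergence gives
$$H(q)\ge H(\pi)-Rs(2Y-1)\Delta-C\Delta^2.$$
By (19),
$$\hat{\mathbb E}[(2Y-1)\Delta]=4\pi\big((\bar Y-\tfrac12)^2+\theta\,\hat{\mathbb E}d^2\big)=O(s^2),\qquad\hat{\mathbb E}\Delta^2\le C\theta^2s^2+o(s^2).$$
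Hence $\hat{\mathbb E}H(q)\ge H(\pi)-C\theta^2s^2-o(s^2)$.

Next, $\hat{\mathbb E}r=0$, and $\hat{\mathbb E}r^2\le\pi^2$ because $d$ is a projection of $r^0$. Lemma 1(a) and (19) give
$$|G_j[r]|_2\le\pi s+o(s^2)\quad(j\in J),\qquad|G_\ell[r]|_2\le\pi s(1-\theta+o(1)).$$
Substituting these bounds in (5), we get
$$\hat{\mathcal L}(\hat w)\ge\Psi(R)+\pi s(\theta-o(1))|\hat w_\ell|_2-C\theta^2s^2-o(s^2).\tag{21}$$
Comparison with (20) at $x=R$ shows that $|\hat w_\ell|_2\le C\theta s$ for large $k$. Using (3), (21) and (20) at $x=2R$,
$$R\hat\nu\ge\Psi(R)-\Psi(2R)-Cs^2\ge Rs/3.$$
The symbol counts give $|G_\ell[\hat r]|_\infty\le C$. If $\hat w_\ell\ne0$, then (4) yields
$$|\hat w_\ell|_\infty=\frac{|\hat w_\ell|_2\,|G_\ell[\hat r]|_\infty}{\hat\nu}\le C\theta.$$
Since $\theta$ was arbitrary, part 1 follows.

**Part 2: $p=\infty$.** For a fixed vector $r$ and $j\in J$, let $\Phi(r)=\mathbb E|G_j[r]|_1$. This is a seminorm, and $\Phi(r)\le s(\hat{\mathbb E}r^2)^{1/2}$ for centered $r$. By McDiarmid's inequality,
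$$|G_j[r]|_1=\Phi(r)+O(\omega)=\Phi(r)+o(s)$$
for all $j\in J$ and both $r\in\{r^0,r^0-d\}$.

Each entry of $G_j[r^0]$ equals $s^2\sum_tr_t^01\{X_j^t=b\}$. The sum has independent terms bounded by 1, mean zero, and standard deviation $\asymp1/s$. By the Berry–Esseen theorem, its standardized distribution function is within $O(s)$ of the normal one. Thus $\Phi(r^0)\ge cs$. Conditioning on $X_j^t=b$ removes one random term and shifts the mean by at most 1. The same theorem then gives
$$\mathbb E\,\mathrm{sign}\big(G_j[r^0](X_j^t)\big)=O(s).$$

Set $w_j=R\,\mathrm{sign}(G_j[r^0])/|J|$ on $J$, and set all other coefficients to zero. This $w$ is feasible, and $\hat{\mathbb E}[r^0f_w]\ge R\Phi(r^0)-o(s)$. Hoeffding's inequality over $j$ shows that $|f_w(X^t)|\le Cs$ for every $t$. Consequently,
$$\hat{\mathcal L}(\hat w)\le\ln2-\hat{\mathbb E}\big[(Y-\tfrac12)f_w\big]+\tfrac18\hat{\mathbb E}f_w^2\le\ln2-R\Phi(r^0)+o(s).\tag{22}$$

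For the lower bound, take $q=\bar Y+d$ and $r=Y-q=r^0-d$. Then $\hat{\mathbb E}r=0$ and $G_\ell[r]=0$. By (19), $\hat{\mathbb E}d^2=o(s)$. Since $H(q)\ge\ln2-4(q-\frac12)^2$, we have $\hat{\mathbb E}H(q)\ge\ln2-o(s)$. Also $\Phi(r)\le\Phi(r^0)+\Phi(d)=\Phi(r^0)+o(s)$. Inequality (5) now gives
$$\hat{\mathcal L}(\hat w)\ge\ln2-\big(R-|\hat w_\ell|_\infty\big)\Phi(r^0)-o(s).$$
Comparing with (22) and using $\Phi(r^0)\ge cs$, we conclude that $|\hat w_\ell|_\infty=o(1)$. ∎
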